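# Prioritizing a Scarce Cure in an Untreated Population: The Exact Large-System Worst Case of Whittle's Index

Claude

*Autonomous unpublished manuscript*

A prison system that starts treating hepatitis C inherits far more patients than it can cure in a year. Ayer et al. (2019) modeled this problem as a restless bandit. They observed that Whittle's index ignores the treatment capacity and loses ground as capacity grows, and they proposed a capacity-adjusted index. In this study, we determine how large the loss can be. We consider discounted models in which patients evolve independently, cure is permanent, treatment does not affect turnover, and cure rates do not fall as the disease progresses. The program starts in a stationary untreated population, and its capacity never decreases. For every discount factor, capacity plan and bound on the initial backlog, we find the exact large-system worst-case ratio between the health gain of Whittle's index policy and that of an optimal policy. Whatever the disease model, no population is worse than those with just two types of patients, one staying indefinitely and the other leaving after one period. A finite system with initial capacity $M_0$ retains at least a fraction $1-1/\sqrt{2\pi M_0}$ of this guarantee. In this setting we show that: 1) the sharp large-system guarantee over all discount factors is $0.853\ldots$ for constant capacity and $e/(e+1)=0.731\ldots$ for nondecreasing capacity; 2) at every constant capacity, Whittle's index secures more than 53% of the optimal gain, whereas the capacity-adjusted index can come arbitrarily close to 50%; and 3) for discount factors of at least 0.86 and even capacities, no deterministic score based on a patient's own prognosis, the capacity and the head count can guarantee more than $7/8$.

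*Key words:* hepatitis C; treatment prioritization; restless bandits; Whittle's index; discounting; worst-case analysis.

## 1. Introduction

When an expensive cure for a chronic disease appears, the patients who need it have been accumulating for years. Hepatitis C in U.S. prisons is a prominent case. Ayer et al. (2019) report an infection rate near one in six, drugs that cure more than 95% of patients, and budgets that cover only a small share of those infected. The backlog therefore takes years to clear, and meanwhile inmates progress, leave and are replaced.

Ayer et al. formulated the choice of whom to treat as a discounted restless bandit. They proved indexability and showed that, among patients with advanced disease, Whittle's index favors longer remaining sentences. They also identified a weakness of this ranking. An inmate with a long sentence could be treated later, while an inmate near release could not, and the value of waiting depends on a capacity that the index never sees. In their simulations, a capacity-adjusted index overtakes Whittle's index by a margin that widens with capacity.

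This leaves open how much capacity blindness can cost, and whether adjusting the score removes the risk. Existing theory does not say. The asymptotic optimality theorems for Whittle's index concern long-run averages, in which the initial backlog plays no role. Under discounting, the index can earn an arbitrarily small fraction of the optimum, even in large indexable problems (Ghosh et al. 2023).

In this study, we determine the cost exactly for large systems. We allow any finite Markov model of the disease in which patients evolve independently, cure is permanent, turnover is unaffected by treatment, and patients do not become harder to cure on average. We assume that the program starts in a stationary untreated population and that capacity never decreases. Our main result, Theorem 1, reduces the worst case over all such models to an explicit minimization over two numbers: a stock of long-stay patients and an inflow of short-stay patients. Thus the sentence-length conflict found by Ayer et al. is the worst that can happen to the index.

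The difficulty is that the state space is arbitrary, a patient's index may rise and fall, treatment may fail, and the optimal policy is unknown. We split the health gain across the level sets of the index. On each level set, a deterministic version of the policy runs at full capacity until some date and then treats a nonincreasing stream of patients. Stationarity shows that from that date it keeps pace with an unconstrained program started late. Flattening the stream preserves the policy's value and can only raise our bound on the optimum, and it produces the two-type population. A coupling then transfers the bound to the stochastic system.

The reduction has three consequences. First, the sharp large-system guarantee over all discount factors is $0.853\ldots$ for constant capacity and $e/(e+1)$ for nondecreasing capacity. Second, at every constant capacity, the capacity-adjusted index has a strictly lower worst-case ratio than Whittle's index. Third, little room remains for scores of this kind. For discount factors of at least 0.86 and even capacities, none that uses only individual prognosis, capacity and head count in a deterministic way can guarantee more than $7/8$.

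We discuss earlier work in §2 and state the model in §3. In §4, we derive the structural properties, which yield the worst-case ratio in §5. We analyze capacity-adjusted scores in §6, draw policy implications in §7, and conclude in §8.

## 2. Literature Review

The first related stream studies the performance of the index of Whittle (1988). For the long-run average criterion, Weber and Weiss (1990) proved asymptotic optimality under a global attractor condition, and Verloop (2016) extended this to populations with arrivals and departures. Guha et al. (2010) obtained constant factors for a related index in other classes of average-reward bandits. For discounted problems, Ghosh et al. (2023) gave indexable examples in which the ratio to the optimum is essentially $1-\beta$, where $\beta$ is the discount factor. Brown and Smith (2020) and Zhang and Frazier (2022) achieved asymptotic optimality, for finite and discounted horizons respectively, with time-dependent policies computed from a relaxation of the whole system. We instead keep Whittle's policy unchanged and determine its exact discounted loss.

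The second stream concerns customers who leave once served. Atar et al. (2010) established long-run asymptotic optimality of the $c\mu/\theta$ rule. Gocmen et al. (2025), whose model is the closest to ours after that of Ayer et al., proved an $O(\sqrt N)$ long-run gap in a system of size $N$ for an index built from a capacity price. Xiong et al. (2025) studied linear programming indices for arms that can be pulled once, and Chan and Farias (2009) proved a factor of $1/2$ for myopic policies in stochastic depletion problems. In two-class fluid models, Larrañaga et al. (2013) and Hu et al. (2022) showed that optimal priorities can switch while a backlog is cleared. To our knowledge, no earlier work gives a sharp bound on the resulting loss of Whittle's index over general patient dynamics.

Finally, we borrow several techniques. Integration over index levels appears in Weber (1992), Bank and El Karoui (2004) and Scully et al. (2020). Our identity (7) is a finite-horizon conservation law of the type developed by Niño-Mora (2001). The finite-system factor is the correlation gap of a uniform matroid (Yan 2011). The reduction to two types is in the spirit of Kawaguchi and Kyan's (1986) analysis of parallel-machine scheduling. The new steps are the use of the stationary start in Lemma 4 and the reduction in Proposition 2.

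## 3. Background and Model Formulation

There are $N$ beds, periods $t=0,1,\ldots$, and a discount factor $\beta\in(0,1)$. The model has the following elements.

- $S$ and $E$: A finite set of states, and the subset of states eligible for treatment. The state of a bed describes its occupant as he would be without treatment.
- $P$ and $R$: Beds evolve independently with transition matrix $P$. For $s,s'\in E$, the entry $R(s,s')\le P(s,s')$ is the probability of moving to $s'$ *with the same patient*. Every other transition into $E$ brings a new, uncured patient. Treatment does not affect these transitions.
- $q$ and $g$: A course given to an uncured patient in state $s\in E$ cures him with probability $q(s)\in(0,1]$, independently of everything else. A cure is permanent and yields a gain $g(s)\ge0$, valued at the time of treatment. A failed course changes nothing. We put $h(s)=q(s)g(s)$.
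- $M_t$: The number of courses available in period $t$, a positive integer. We put $K(T)=\sum_{t<T}M_t$.

For a nonanticipating policy $\pi$, let $J^\pi$ be the expected discounted sum of gains, and let $J^*=\sup_\pi J^\pi$. Patient counts are row vectors, functions of the state are column vectors, and multiplication by $q$ or by an indicator is entrywise.

**Condition 1.** *The cure probabilities satisfy $R(1/q)\le 1/q$.*

**Condition 2.** *At time 0, no patient is cured and the states of the beds are independent. The vector $\mu$ of expected numbers of beds in each state satisfies $\mu P=\mu$.*

**Condition 3.** *The capacities satisfy $M_0\le M_1\le\cdots$.*

Condition 1 holds, in particular, if the cure probability never falls along a patient's trajectory. Condition 2 describes the launch of a program in a population at its untreated equilibrium. All three conditions are in force unless we say otherwise.

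Let $x_0$ be the restriction of $\mu$ to $E$. The expected number of new patients in each period is $\lambda=x_0-x_0R\ge0$. We call $x_0R(1/q)$ the *backlog*. It counts the patients carried over from before the launch, each weighted by $1/q$. Throughout, $B$ is any upper bound on the backlog.

The analytical model of Ayer et al. has this form, provided that cure is not harmful. (We use the numbering of their preprint.) The state records liver stage, remaining sentence, age and static characteristics, and $E$ consists of the fibrosis stages F0–F4. The function $h$ is their Equation 7, and $J^\pi$ is the gain in quality-adjusted life years over no treatment. Their assumptions of irreversible progression and nondecreasing cure rates imply Condition 1, and their capacity is constant. Condition 2 is our addition, as their analysis does not specify an initial population.

## 4. Indexability Analysis and Structural Properties

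We define the index in §4.1 and study its level sets in §4.2. Proofs omitted from the text are in Appendix A.

### 4.1. Indexability Analysis

For $A\subseteq E$, define
$$n_0=0,\qquad n_k=Rn_{k-1}+\mathbf 1_A(1-qRn_{k-1}).$$
Thus $n_k(s)$ is the expected number of courses received in $k$ periods by a patient who starts in $s$ and is treated whenever he is uncured and in $A$.

**Lemma 1.** *We have $0\le n_k\le1/q$ and $qRn_k\le1$. Any rule that treats only in $A$ gives a patient starting in $s$ at most $n_k(s)$ courses in expectation over $k$ periods.*

Suppose that each course is charged $w$. This is equivalent to a passive subsidy $w$, because length of stay does not depend on treatment. The optimal value of a single patient satisfies
$$V_w=\beta RV_w+\Delta_w^+,\qquad \Delta_w=h-w-\beta qRV_w,$$
where $\Delta_w$ is the advantage of treating now. The next result carries the indexability theorem of Ayer et al. over to our setting.

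**Proposition 1.** *For each $s\in E$, the function $w\mapsto\Delta_w(s)$ is continuous and strictly decreasing, and has a unique zero $W(s)$.*

**Definition 1 (Whittle's index policy).** Fix a strict order $\succ$ on $E$ in which states with larger $W$ come first. In period $t$, treat up to $M_t$ uncured patients with $W\ge0$ in this order, breaking ties within a state uniformly at random. The gain of this policy is $J^W$.

### 4.2. Structural Properties of the Level Sets

A *flow* is a sequence $(x_t,u_t)$ that starts at $x_0$ and satisfies
$$x_{t+1}=\lambda+(x_t-qu_t)R,\qquad 0\le u_t\le x_t,\qquad \sum_su_t(s)\le M_t. \tag{1}$$
Under any policy, the expected numbers of uncured and of treated patients form a flow, and $J^\pi=\sum_t\beta^tu_th$. By induction, every flow satisfies $\lambda\le x_t\le x_0$.

For a cumulative quantity $Y$ with $Y(0)=0$ and at most linear growth, define its present value
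$$\langle Y\rangle=(1-\beta)\sum_{T\ge1}\beta^{T-1}Y(T)=\sum_{t\ge0}\beta^t\,[Y(t+1)-Y(t)].$$
Fix $w>0$, and take $A=A_w=\{s:W(s)>w\}$ in the definition of $n_k$. The *credit* of a flow at level $w$ is
$$Y_w(T)=\sum_{t<T}u_tc_{T-t},\qquad 
c_k(s)=\begin{cases}1,&s\in A,\\ q(s)(Rn_{k-1})(s),&s\notin A.\end{cases}$$
A course inside $A$ earns one unit. A course outside $A$ earns the expected number of later courses inside $A$ that it makes unnecessary.

**Lemma 2.** *Every policy satisfies $J^\pi\le\int_0^\infty\langle Y^\pi_w\rangle\,dw$. Equality holds for Whittle's index policy.*

Let $C(0)=0$ and $C(k)=x_0n_k+\sum_{j=1}^{k-1}\lambda n_j$. This is the expected number of courses used in $k$ periods by a program that treats everyone in $A$ without a capacity limit.

**Lemma 3.** *Every flow satisfies $Y_w(T)\le K(\sigma)+C(T-\sigma)$ for $0\le\sigma\le T$. In particular, $Y_w\le K$.*

The *priority flow* $(\bar x_t,\bar u_t)$ at level $w$ treats only in $A$, in the order $\succ$:
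$$\bar u_t(s)=\mathbf 1_A(s)\min\{\bar x_t(s),r_t(s)\},\qquad r_t(s)=\Big(M_t-\sum_{s'\succ s}\bar x_t(s')\Big)^+.$$
With $\bar x_t(A)=\sum_{s\in A}\bar x_t(s)$, it gives $d_t=\min\{M_t,\bar x_t(A)\}$ courses in period $t$. Put
$$D(T)=\sum_{t<T}d_t,\qquad a=\inf\{t:\bar x_t(A)\le M_t\}.$$

**Lemma 4.** *We have $d_t=M_t$ for $t<a$. If $a<\infty$, then $M_a\ge d_a\ge d_{a+1}\ge\cdots$, and for all $k\ge0$,*
$$C(k)\le D(a+k),\qquad C(k)\le B+k\lim_{t\to\infty}d_t. \tag{2}$$

Finally, define
$$\gamma(M)=1-\frac{M^Me^{-M}}{M!}.$$
This factor increases with $M$, equals $1-1/e$ at $M=1$, and is at least $1-1/\sqrt{2\pi M}$ by Stirling's inequality.

**Lemma 5.** *Whittle's index policy satisfies $Y^W_w(T)\ge\gamma(M_0)D(T)$ for all $T$.*

Lemma 2 lets us compare policies one level at a time, and Lemma 3 limits what any policy can earn at a level. Lemma 4 says that the priority flow trails the unconstrained program by at most $a$ periods. Lemma 5 bounds the cost of randomness, independently of the number of states and the discount factor.

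## 5. The Worst-Case Ratio of Whittle's Index

We reduce the general problem to two patient types in §5.1 and evaluate the resulting ratio in §5.2.

### 5.1. Reduction to Two Patient Types

A *long-stay* patient keeps his bed and his state forever. A *short-stay* patient is replaced after one period by another of the same kind. Both have $q=1$, and for both the definition of the index gives $W=g$.

Consider $b$ long-stay beds and $f$ short-stay beds. This population satisfies Conditions 1 and 2 and has backlog $b$. Let $F(T)=\sum_{t<T}\min\{M_t,f\}$. If long-stay patients have priority, the number of cures before time $T$ is
$$L_{b,f}(T)=\sum_{t<T}\min\{M_t,\ f+(b-K(t))^+\}.$$
If short-stay patients have priority, it is
$$U_{b,f}(T)=\min\{K(T),\ b+F(T)\}.$$
We use these formulas for all real $b,f\ge0$ and define
$$\rho=\rho\big(\beta,(M_t),B\big)=\inf_{0\le b\le B,\ f>0}\ \frac{\langle L_{b,f}\rangle}{\langle U_{b,f}\rangle}. \tag{3}$$
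Note that $L_{b,f}=U_{b,f}$ when $b=0$ or $f=0$. In particular, $\rho\le1$.

**Proposition 2.** *Fix a level $w>0$ with $a<\infty$. There is $f\in[0,M_a]$ such that $\langle D\rangle=\langle L_{K(a),f}\rangle$ and every flow satisfies*
$$\langle Y_w\rangle\le\langle U_{K(a),f}\rangle\qquad\text{and}\qquad\langle Y_w\rangle\le\langle U_{B,f}\rangle .$$

*Proof.* Let $f=(1-\beta)\sum_{j\ge0}\beta^jd_{a+j}$. By Lemma 4, $\lim_td_t\le f\le M_a$. The increments of $L_{K(a),f}$ are $M_t$ for $t<a$ and $f$ for $t\ge a$. Hence $\langle L_{K(a),f}\rangle=\langle D\rangle$.

Define $\theta(k)=D(a+k)-K(a)-fk$. Then $\theta(0)=0$ and $\langle\theta\rangle=0$, and $\theta$ is concave by Lemma 4. We claim that
$$\sum_{k\ge j}\beta^k\theta(k)\le0\qquad\text{for all }j\ge1. \tag{4}$$
If $\theta(j)<0$, concavity makes every term of this sum negative. If $\theta(j)\ge0$, concavity makes every term with $k<j$ nonnegative, and the sum over all $k$ is zero. This proves (4).

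Let $\sigma=\min\{t:M_t\ge f\}\le a$. By Condition 3, $F(T)=K(T)$ for $T\le\sigma$, and $F(T)=K(\sigma)+f(T-\sigma)$ for $T\ge\sigma$. For $T\ge\sigma$, Lemma 3 and the two bounds in (2) therefore give
$$Y_w(T)\le K(a)+F(T)+\theta(T-\sigma),\qquad Y_w(T)\le B+F(T). \tag{5}$$
The second bound and $Y_w\le K$ imply $Y_w\le U_{B,f}$.

For the remaining claim, note that $K-F$ is nondecreasing and vanishes up to $\sigma$. Let $\tau\in(\sigma,\infty]$ be the first $T$ with $K(T)-F(T)>K(a)$. For $T<\tau$, we have $U_{K(a),f}(T)=K(T)\ge Y_w(T)$. For $T\ge\tau$, we have $U_{K(a),f}(T)=K(a)+F(T)$. By (5) and (4),
$$\langle Y_w\rangle-\langle U_{K(a),f}\rangle\le(1-\beta)\sum_{T\ge\tau}\beta^{T-1}\theta(T-\sigma)\le0.\qquad\square$$

We can now state the main result.

**Theorem 1.** *Fix $\beta\in(0,1)$, a nondecreasing capacity plan $(M_t)$ and $B\ge0$.*

*(i) Every instance that satisfies Conditions 1 and 2 and has backlog at most $B$ satisfies*
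$$J^W\ge\gamma(M_0)\,\rho\,J^*.$$

*(ii) Consider the instances that satisfy Conditions 1 and 2 and have capacities $(mM_t)$, backlog at most $mB$, and $J^*>0$. The infimum of $J^W/J^*$ over them converges to $\rho$ as $m\to\infty$. The same is true if only two-type populations are allowed.*

*Proof.* (i) Fix a policy $\pi$ and a level $w$. If $a=\infty$, then $D=K\ge Y^\pi_w$. Otherwise, take $f$ from Proposition 2 and let $b=\min\{K(a),B\}$. Since $L_{b,f}$ is nondecreasing in $b$,
$$\langle D\rangle\ge\langle L_{b,f}\rangle\ge\rho\langle U_{b,f}\rangle\ge\rho\langle Y^\pi_w\rangle .$$
In both cases, Lemma 5 gives $\langle Y^W_w\rangle\ge\gamma(M_0)\rho\langle Y^\pi_w\rangle$. Integrating over $w$ and applying Lemma 2 proves (i).

(ii) Scaling the capacities and $B$ together does not change $\rho$, and $\gamma(mM_0)\to1$. Thus (i) shows that the lower limit is at least $\rho$.

Conversely, fix $b\in[0,B]$, $f>0$ and $\eta>0$. Take $\lfloor mb\rfloor$ long-stay beds with gain $1+\eta$ and $\lfloor mf\rfloor$ short-stay beds with gain 1. Whittle's index puts the long-stay patients first, while the opposite priority is feasible. The present values in (3) are continuous in $(b,f)$, so
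$$\limsup_{m\to\infty}\frac{J^W}{J^*}\le(1+\eta)\frac{\langle L_{b,f}\rangle}{\langle U_{b,f}\rangle}.$$
Let $\eta\downarrow0$ and take the infimum over $(b,f)$. $\square$

### 5.2. Sharp Constants for Fixed and Growing Capacity

Define
$$\kappa=\inf_{x\ge0,\ 0<p\le1}\frac{1-pe^{-x}}{1-pe^{-x/p}},\qquad \omega_\beta=\max_{k=1,2,\ldots}k(1-\beta)\beta^k .$$
Appendix A shows that $0.853<\kappa<0.8533$. Since $1-\beta\le\ln(1/\beta)$, we have $\omega_\beta\le1/e$. Taking $k$ near $1/(1-\beta)$ shows that $\omega_\beta\to1/e$ as $\beta\uparrow1$.

**Theorem 2.** *Suppose that Conditions 1 and 2 hold.*

*(i) If capacity is constant and equal to $M$, then*
$$J^W\ge\gamma(M)\max\{\kappa,\ \beta^{\lceil B/M\rceil}\}\,J^*.$$

*(ii) If capacity is nondecreasing, then*
$$J^W\ge\frac{\gamma(M_0)}{1+\omega_\beta}\,J^*\ge\gamma(M_0)\frac{e}{e+1}\,J^*.$$

*Neither $\kappa$ nor $e/(e+1)$ can be replaced by a larger absolute constant, even if capacities are required to be large. The factor $1/(1+\omega_\beta)$ is sharp for each $\beta$.*

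*Proof.* By Proposition 2 and the proof of Theorem 1(i), any lower bound on $\langle L\rangle/\langle U\rangle$ over the pairs $b=K(a)$, $0<f\le M_a$ can take the place of $\rho$.

(i) Write $b=aM$ and $f=(1-p)M$. The ratio is 1 if $p=0$, so suppose $p>0$. Then
$$U(T)=M\big[(1-p)T+p\min\{T,a/p\}\big].$$
Let $\varphi$ interpolate $y\mapsto\beta^y$ linearly between integers. Summing geometric series gives
$$\frac{\langle L\rangle}{\langle U\rangle}=\frac{1-p\beta^a}{1-p\,\varphi(a/p)}. \tag{6}$$
By convexity, $\varphi(y)\ge\beta^y$. Setting $x=a\ln(1/\beta)$ shows that (6) is at least $\kappa$.

For sharpness, fix $x>0$ and $p\in(0,1)$, put $\beta=e^{-x/a}$, and let $a\to\infty$. Since $\beta^y\le\varphi(y)\le\beta^{y-1}$, the ratio (6) tends to $(1-pe^{-x})/(1-pe^{-x/p})$. Now apply Theorem 1(ii).

For the second bound in (i), let $j=\lceil B/M\rceil$, $b\le B$ and $f>0$. The first $j$ increments of $L_{b,f}$ total at least $b$, and every increment is at least $\min\{M,f\}$. Hence $L_{b,f}(T+j)\ge U_{b,f}(T)$, and so $\rho\ge\beta^j$.

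(ii) With $b=K(a)$ and $f\le M_a$, we have $L(T)=U(T)$ for $T\le a$. For $T>a$,
$$L(T)=b+F(T)-F(a)\ge U(T)-F(a).$$
Thus $\langle U\rangle-\langle L\rangle\le\beta^aF(a)$. Put $\delta_j=\min\{M_j,f\}-\min\{M_{j-1},f\}\ge0$, with $M_{-1}=0$. Then $\delta_j=0$ for $j>a$, and
$$\beta^aF(a)=\sum_{j\le a}\delta_j(a-j)\beta^a\le\omega_\beta\sum_{j\le a}\frac{\delta_j\beta^j}{1-\beta}=\omega_\beta\langle F\rangle\le\omega_\beta\langle L\rangle .$$
This proves the bound.

For sharpness, let $k$ attain $\omega_\beta$. Take $b=k$ and $f=1$, with $M_t=1$ for $t<k$ and $M_t=k+1$ thereafter. Then $\langle L\rangle=1/(1-\beta)$ and $\langle U\rangle=\langle L\rangle+k\beta^k$. Again apply Theorem 1(ii). $\square$

The constant $\kappa$ does not depend on allowing unlimited stays. Suppose that $f\le M$ patients enter in each period with the same sentence $\ell$, where $f(\ell-1)=aM$. Let $q=1$, and let the gain be nearly constant but increasing in the remaining sentence. Then $W=g$, so the index puts the longest remaining sentence first, as it does for F4 patients in Ayer et al.

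After $a$ periods at full capacity, this policy has cured everyone outside the departing cohort, so its cumulative number of cures is $L_{aM,f}$. Treating the shortest remaining sentence first loses nobody and achieves $U_{aM,f}$. Hence $\kappa$ is also approached with a single disease stage and a single sentence length.

The next result shows that the assumptions on the start and on the capacity plan are both needed.

**Proposition 3.** *If either Condition 2 or Condition 3 is dropped, then $J^W/J^*$ can be arbitrarily close to zero.*

## 6. Capacity-Adjusted Index Policies

In this section, capacity is a constant $M$. Let $N'$ be the current number of uncured eligible patients, and let $\alpha=\min\{1,M/N'\}$. Ayer et al. value a course as if the patient would otherwise be treated with probability $\alpha$ in each later period. In our notation, their Equation 8 is
$$\bar W=h-\beta qRH,\qquad H=\alpha h+(1-\alpha q)\beta RH .$$

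**Theorem 3.** *For every $M\ge1$ and $\varepsilon>0$, there are a discount factor and a two-type population, satisfying Conditions 1–3, for which prioritizing by $\bar W$ earns less than $(1/2+\varepsilon)J^*$.*

*Proof.* Take $aM$ long-stay beds with gain 1 and $M$ short-stay beds with gain $v$. Then $\alpha=1/(a+1)$. A short-stay patient has $\bar W=v$, and a long-stay patient has
$$\bar W=v_0=\frac{1-\beta}{1-\beta+\alpha\beta}.$$
If $v>v_0$, only short-stay patients are treated, so $N'$ never changes and the policy earns $Mv/(1-\beta)$. Treating long-stay patients first earns $M(1-\beta^a+\beta^av)/(1-\beta)$. As $v\downarrow v_0$ and then $\beta\uparrow1$, the ratio of these gains tends to $(a+1)/(2a+1)$. Take $a$ large. $\square$

By comparison, Theorem 2 gives $J^W\ge(1-1/e)\kappa J^*\ge0.539J^*$ for every $M\ge1$.

Other adjustments cannot improve much on $\kappa$ either. A *capacity-aware score* ranks patients, and may exclude some, by a deterministic rule. This rule, including its ties between states, may use $\beta$, $M$, $N$, $N'$ and each patient's own prognosis, meaning the part of $(R,q,g)$ reachable from his state. Capacity is then filled in rank order. Both $W$ and $\bar W$ are of this kind.

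**Theorem 4.** *Let $\beta\ge0.86$ and let $M$ be even. For every capacity-aware score and every $\varepsilon>0$, there is an instance satisfying Conditions 1–3 on which the score earns at most $(7/8+\varepsilon)J^*$, with $J^*>0$.*

*Proof.* We use long-stay patients with gain 1, short-stay patients with gain $7/8$, and short-stay patients with gain 0. Any remaining beds are permanently ineligible. Note that $N'$ changes only when a long-stay patient is cured. Fix a large $N$.

Suppose first that, at some value $N'=N_1\in[N/2,N]$, long-stay patients are not ranked first among the types that the rule is willing to treat. Divide $N_1$ beds as evenly as possible among the three types. No long-stay patient is ever treated, so the score earns at most $(7/8)M/(1-\beta)$. On the other hand, $J^*\to M/(1-\beta)$ as $N\to\infty$.

Otherwise, long-stay patients are treated first whenever $N'\in[N/2,N]$. Since $\beta\ge0.86$, there is an integer $a$ with $z=\beta^a\in[0.593,0.693]$. Take $aM$ long-stay beds and $M/2$ short-stay beds with gain $7/8$, and fill all other beds with zero-gain patients. For large $N$, we have $N'\ge N/2$ throughout.

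In units of $M/(1-\beta)$, the score earns at most $1-z+7z/16$. Putting the patients with gain $7/8$ first and the long-stay patients second earns $7/16+(1-z^2)/2$. The ratio is $(16-9z)/(15-8z^2)$. It is at most $7/8$ exactly when $56z^2-72z+23\le0$. This inequality holds at both ends of $[0.593,0.693]$, and hence throughout. $\square$

## 7. Numerical Values and Policy Implications

With constant capacity, $\rho$ depends on $M$ and $B$ only through $B/M$, the number of periods needed to treat the backlog. Table 1 evaluates it numerically for annual periods.

**Table 1. Large-system worst-case ratio of Whittle's index with constant capacity and $\beta=0.97$.**

| $B/M$ (years) | 1 | 2 | 5 | 10 | 17 or more |
|---|---|---|---|---|---|
| $\rho$ | 0.973 | 0.950 | 0.903 | 0.866 | 0.853 |

Three implications follow under Conditions 1–3.

First, a larger constant budget never weakens the guarantee. In a particular population the ratio may still fall over a range of capacities, which is consistent with the simulations of Ayer et al. It cannot fall below $\gamma(M)\kappa$, which is about 82% at 100 courses per year.

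Second, a budget that grows over time is more damaging to the index than a budget that is simply large. At $\beta=0.97$, allowing growth lowers the large-system guarantee from 0.853 to 0.734. In the extremal case, scarce early courses go to inmates who would still have been present when the budget expanded.

Third, knowing the capacity and the number of patients is not enough for a deterministic score to close the gap. Theorems 2 and 4 leave about 2.2 percentage points between the large-system guarantee of Whittle's index and that of the best capacity-aware score. The asymptotically optimal policies cited in §2 also use the composition of the population.

## 8. Discussion and Conclusion

For a program launched in a stationary untreated population with nondecreasing capacity, we have determined the exact large-system cost of prioritizing by Whittle's index in the model of §3. The conflict between long and short stays accounts for the whole worst case. Additional disease stages, uncertain progression and treatment failures satisfying Condition 1 cannot make it larger.

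The results have several limits. First, they are exact only for large systems, and we do not determine the sharp constant at a fixed small capacity. Second, the best large-system guarantee of a capacity-aware score is located only between $\kappa$ and $7/8$. Third, like the analytical model of Ayer et al., ours excludes transmission and reinfection inside the institution, and it also idealizes the initial population as stationary. Finally, the extremal populations are not calibrated to hepatitis C data, so Theorem 3 does not contradict the good simulated performance of the capacity-adjusted index in Georgia.

## Appendix A. Proofs of Analytical Results

**Proof of Lemma 1.** Suppose that $0\le n_{k-1}\le1/q$. Condition 1 gives $Rn_{k-1}\le1/q$. Outside $A$, we have $n_k=Rn_{k-1}\in[0,1/q]$. On $A$, we have $n_k=1+(1-q)Rn_{k-1}\in[0,1/q]$. This proves the bounds by induction. Since $qRn_{k-1}\le1$, on $A$ we also have
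$$n_k=\max\{1+(1-q)Rn_{k-1},\ Rn_{k-1}\}.$$
Thus $n_k$ solves the dynamic program that maximizes the number of courses among rules treating only in $A$. $\square$

**Proof of Proposition 1.** The value $V_w(s)$ is the maximum of finitely many affine functions of $w$, one for each deterministic stationary rule. By Lemma 1 with $A=E$, their slopes lie in $[-1/q(s),0]$. Hence $\Delta_w$ is continuous, and for $w'>w$,
$$\Delta_{w'}-\Delta_w\le(w'-w)\big(-1+\beta qR(1/q)\big)\le-(1-\beta)(w'-w).$$
The claim follows. $\square$

**Proof of Lemma 2.** Treating exactly on $A_w$ is optimal at charge $w$. This rule uses $\hat n_w=(1-\beta)\sum_{k\ge1}\beta^{k-1}n_k$ discounted courses. The set $A_w$ is constant between consecutive index values, so there $V_w$ has derivative $-\hat n_w$. Since $V_w$ is continuous and vanishes for large $w$, we obtain $V_v=\int_v^\infty\hat n_w\,dw$.

Let $\hat c_w=(1-\beta)\sum_{k\ge1}\beta^{k-1}c_k$. It equals 1 on $A_w$ and $\beta qR\hat n_w$ outside $A_w$. Exchanging sums gives $\langle Y_w\rangle=\sum_t\beta^tu_t\hat c_w$. For a state $s$, put $v=\max\{W(s),0\}$. Then
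$$\int_0^\infty\hat c_w(s)\,dw=v+\beta q(s)(RV_v)(s)=h(s)-\Delta_v(s)\ge h(s),$$
with equality if $W(s)\ge0$. Multiply by $\beta^tu_t(s)$ and sum. Equality holds for Whittle's policy because it never treats a state with a negative index. $\square$

**Proof of Lemma 3.** Put $\chi_k=\mathbf 1_A(1-qRn_{k-1})\ge0$. Then $n_k=Rn_{k-1}+\chi_k$ and $c_k=qRn_{k-1}+\chi_k$. By (1),
$$x_tn_k-(x_{t+1}-\lambda)n_{k-1}=x_t\chi_k+u_t(qRn_{k-1})=u_tc_k+(x_t-u_t)\chi_k .$$
Set $k=T-t$ and sum over $\sigma\le t<T$. The left side telescopes, giving
$$\sum_{t=\sigma}^{T-1}u_tc_{T-t}+\sum_{t=\sigma}^{T-1}(x_t-u_t)\chi_{T-t}=C(T-\sigma)-(x_0-x_\sigma)n_{T-\sigma}. \tag{7}$$
Since $u_t\le x_t$ and $x_\sigma\le x_0$, the first sum is at most $C(T-\sigma)$. The periods before $\sigma$ contribute at most $K(\sigma)$ to $Y_w(T)$, because $c_k\le1$. $\square$

**Proof of Lemma 4.** The first claim follows from the definition of $a$. For $s\in A$,
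$$\bar x_t(s)-q(s)\bar u_t(s)=\max\{(1-q(s))\bar x_t(s),\ \bar x_t(s)-q(s)r_t(s)\}.$$
This expression is nondecreasing in every coordinate of $\bar x_t$ and nonincreasing in $M_t$. The same is trivially true for $s\notin A$, and therefore for the map from $(\bar x_t,M_t)$ to $\bar x_{t+1}$. Since $\bar x_1\le x_0$, Condition 3 and induction give $\bar x_{t+1}\le\bar x_t$ for all $t$.

For $t\ge a$, it follows that $\bar x_t(A)\le M_a\le M_t$. Hence $\bar u_t=\bar x_t$ on $A$, and $d_t=\bar x_t(A)$ is nonincreasing.

Apply (7) to the priority flow with $\sigma\ge a$ and $T=\sigma+k$. The first sum is $D(\sigma+k)-D(\sigma)$ and the second vanishes. With $y_t=(x_0-\bar x_t)(1/q)$, Lemma 1 gives
$$C(k)\le D(\sigma+k)-D(\sigma)+y_\sigma. \tag{8}$$
Since $x_0=\lambda+x_0R$, Condition 1 yields
$$y_{t+1}=(x_0-\bar x_t+q\bar u_t)R(1/q)\le y_t+d_t .$$
Thus $y_a\le D(a)$, and (8) with $\sigma=a$ gives the first bound in (2). Also, $\bar x_\sigma\ge\lambda$ implies $y_\sigma\le x_0R(1/q)\le B$. Letting $\sigma\to\infty$ in (8) gives the second bound. $\square$

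**Proof of Lemma 5.** For $s\in A$ with $r_t(s)>0$, let $\psi_t(s)=\min\{1,r_t(s)/\bar x_t(s)\}$, read as 1 if $\bar x_t(s)=0$. Otherwise, let $\psi_t(s)=0$. Then $\bar u_t(s)=\psi_t(s)\bar x_t(s)$. Moreover, $\psi_t(s)>0$ implies $\psi_t(s')=1$ for every $s'\succ s$.

Give each bed, in each period, two independent uniform variables $\xi$ and $\zeta$. A course in state $s$ succeeds if $\zeta\le q(s)$. Whittle's policy breaks ties within a state in increasing order of $\xi$. Call a patient *flagged* at time $t$ if $\xi<\psi_t(s)$. By the previous paragraph, flagged patients precede all unflagged patients under Whittle's policy. They also have positive indices.

Using the same trajectories and uniform variables, run a *shadow system* that treats every flagged patient whom it has not yet cured, with no capacity limit. Its expected counts obey the same recursion as $(\bar x_t,\bar u_t)$, and its beds are independent by Condition 2. The number $Z_t$ of shadow courses at time $t$ is therefore a sum of independent Bernoulli variables with mean $d_t\le M_t$.

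Let $Z'_t$ count the shadow courses at time $t$ given to patients already cured in the real system. The real system gives at least $\min\{M_t,Z_t-Z'_t\}$ courses to flagged patients at time $t$, and each earns credit 1.

A patient counted in $Z'_t$ was cured by a real course at some time $t'<t$. He was unflagged then, since otherwise the shadow system would have cured him by then as well. Now consider any real course given to an unflagged patient in state $s$ at time $t'$, and condition on both systems up to that decision. The course succeeds with probability $q(s)$. Its success is independent of the patient's later shadow courses, since the shadow system does not use this value of $\zeta$.

By Lemma 1, the expected number of those later courses before $T$ is at most $(Rn_{T-t'-1})(s)$. The expected contribution of the real course to $\sum_{t<T}Z'_t$ is thus at most
$$q(s)(Rn_{T-t'-1})(s)\le c_{T-t'}(s).$$
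Adding the credits of flagged and unflagged courses gives
$$Y^W_w(T)\ge\sum_{t<T}\mathbb E\big[\min\{M_t,Z_t-Z'_t\}+Z'_t\big]\ge\sum_{t<T}\mathbb E\min\{M_t,Z_t\}.$$

A Bernoulli variable is smaller in convex order than a Poisson variable with the same mean, and this order is preserved by independent sums. Hence $\mathbb E\min\{M_t,Z_t\}\ge\mathbb E\min\{M_t,\mathrm{Poi}(d_t)\}$. The function $z\mapsto\mathbb E\min\{M,\mathrm{Poi}(z)\}$ is concave, since its derivative is $\Pr(\mathrm{Poi}(z)<M)$. It equals 0 at $z=0$ and $\gamma(M)M$ at $z=M$. Therefore
$$\mathbb E\min\{M_t,Z_t\}\ge\gamma(M_t)d_t\ge\gamma(M_0)d_t.\qquad\square$$

**Proof of Proposition 3.** Take $q=1$ and a sentence that counts down through $j=\ell,\ldots,1$, with $g(j)=\beta^{j-1}$. Then $W(1)=1$, and $W(j)=0$ for $j>1$. Add enough short-stay beds with a small gain $\eta>0$ to fill the capacity. Whittle's policy treats a countdown patient only at $j=1$.

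First, let capacity be a constant $M$, and let $\ell M$ patients start at $j=\ell$, with ineligible successors. Then $J^W\le M\beta^{\ell-1}+\eta M/(1-\beta)$, while $J^*\ge\ell M\beta^{\ell-1}$. Only Condition 2 fails.

Second, place $m$ patients at each $j$, and replace each departing patient by one at $j=\ell$. Let $M_0=\ell m$ and $M_t=1$ for $t\ge1$. Then $J^W\le m+\eta\ell m+\beta/(1-\beta)$, while $J^*\ge\ell m\beta^{\ell-1}$. Only Condition 3 fails.

Taking $\beta$ near 1, then $m$ large and $\eta$ small, makes both ratios smaller than $2/\ell$. $\square$

**Evaluation of $\kappa$.** For $r\in(0,1)$, the inequality $\kappa\ge r$ is equivalent to
$$p(e^{-x}-re^{-x/p})\le1-r\qquad\text{for all }x\ge0,\ 0<p\le1.$$
For $p\ge r$, the left side is largest at $x=0$, and the inequality holds. For $p<r$, its maximum over $x$ is
$$G(p)=p(1-p)(p/r)^{p/(1-p)}.$$
The derivative of $G$ has the sign of $(1-p)^2/p+\ln(p/r)$. This expression decreases on $(0,(\sqrt5-1)/2)$ and increases afterward.

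Take $p_1=0.4711$ and $r=p_1e^{(1-p_1)^2/p_1}$, which lies between $0.8530$ and $0.8531$. The only interior local maximum of $G$ is then at $p_1$, where
$$G(p_1)=p_1(1-p_1)e^{p_1-1}<0.14683<1-r.$$
At the endpoints, $G(0+)=0$ and $G(r)=r(1-r)<1-r$. Hence $\kappa\ge r>0.853$. Evaluating the defining ratio at $p=0.471$ and $x=0.529$ gives $\kappa<0.8533$. $\square$
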